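\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\newcommand{\xb}{\mathbf{x}}
\newcommand{\ub}{\mathbf{u}}
\newcommand{\mb}{\mathbf{m}}
\newcommand{\zb}{\mathbf{z}}
\newcommand{\wb}{\mathbf{w}}
\newcommand{\vb}{\mathbf{v}}
\newcommand{\gb}{\mathbf{g}}
\newcommand{\ab}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\eb}{\mathbf{e}}
\newcommand{\Ab}{\mathbf{A}}
\newcommand{\Fb}{\mathbf{F}}
\newcommand{\Gb}{\mathbf{G}}
\newcommand{\Rb}{\mathbf{R}}
\newcommand{\Ub}{\mathbf{U}}
\newcommand{\tb}{{\bm{\theta}}}
\newcommand{\xib}{{\bm{\xi}}}
\newcommand{\Ucal}{\mathcal{U}}
\newcommand{\Kcal}{\mathcal{K}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\toP}{\stackrel{P}{\rightarrow}}
\renewcommand{\hat}{\widehat}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
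\newtheorem{example}[theorem]{Example}

\begin{document}

\title{Consistency and inconsistency of the direct integral estimator for partially observed ordinary differential equations over sieves of growing radius}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When only some states of a system of ordinary differential equations are measured, the direct integral estimator smooths the measured states and searches a sieve for the others. Vuja\v{c}i\'c and Dattner proved its consistency when all sieves lie in one compact class. We ask how large the sieves may be. For identifiable models with a compact parameter set, we show that their size is irrelevant if the vector field grows at most quadratically in the unmeasured states. For polynomial growth of degree $q\geq3$ it suffices that $\Delta_n^{q-2}\epsilon_n^2\to0$, where $\Delta_n$ is the radius of the sieve and $\epsilon_n$ bounds the smoothing and approximation errors. We then consider fine spline sieves and a class of systems with one measured state and one scalar nonlinearity of odd degree. There the condition is also necessary for consistency with all smoothers of rate $\epsilon_n$, and ordinary local polynomial smoothing exhibits the threshold. For the FitzHugh--Nagumo system with unmeasured voltage and local linear smoothing at bandwidth of order $n^{-1/5}$, the critical radius is of order $n^{4/5}$.
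\end{abstract}

\section{Introduction}

Many models of dynamic processes are systems of ordinary differential equations (ODEs) whose right-hand side is linear in the parameters,
\begin{equation}\label{eq:ode}
\xb'(t)=\Fb(\xb(t);\tb)=\gb(\xb(t))\tb,\quad t\in[0,T],\qquad \xb(0)=\xib .
\end{equation}
Here $\gb:\R^d\to\R^{d\times p}$, $\tb\in\Theta\subset\R^p$ and $\xib\in\Xi\subset\R^d$. Write $\xb=(\mb,\ub)$, where $\mb$ collects the $r<d$ measured states and $\ub$ the unmeasured ones. Let $\xb^*=(\mb^*,\ub^*)$ be the solution for the true value $(\tb^*,\xib^*)$. The data are
\[
\mathbf{Y}_i=\mb^*(t_i)+\bm{\varepsilon}_i,\qquad i=1,\dots,n .
\]

The direct integral estimator was analysed for fully observed systems in \cite{DK} and extended to partially observed ones in \cite{D}. For a bounded measurable curve $\xb$, define the residual and the criterion
\[
\Rb(t)=\xb(t)-\xib-\int_0^t\Fb(\xb(s);\tb)\,ds,\qquad Q(\tb,\xib,\xb)=\int_0^T\|\Rb(t)\|^2dt .
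\]
One first smooths the data to obtain an estimator $\hat\mb_n$ of $\mb^*$, which we call the pilot. Given a sieve $\Ucal_n$ of candidates for $\ub^*$, one then takes
\begin{equation}\label{eq:est}
(\hat\tb_n,\hat\xib_n,\hat\ub_n)\in\operatorname*{argmin}_{\Theta\times\Xi\times\Ucal_n}Q\big(\tb,\xib,(\hat\mb_n,\ub)\big).
\end{equation}
The method requires neither a solution of \eqref{eq:ode} nor derivatives of the pilot.

Vuja\v{c}i\'c and Dattner \cite{VD} showed that every uniformly consistent pilot gives consistent parameter estimates, provided that all $\Ucal_n$ lie in a fixed class that is compact in the sup norm. They point out that their argument depends on this compactness. Their example of a sieve has a coefficient bound tending to infinity, but it is intersected with the compact class, so the radius
\[
\Delta_n=\sup_{\ub\in\Ucal_n}\|\ub\|_\infty
\]
stays bounded. Choosing such a class requires prior bounds on the size and regularity of states that are never seen.

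Our question is whether the compact class can be dropped, and how fast $\Delta_n$ may then grow. The answer is governed by
\[
\Gamma(\Delta)=\sup\Big\{\frac{\|\gb(\mb,\ub)\|}{1+\|\ub\|^2}:\ \|\mb\|\le\|\mb^*\|_\infty+1,\ \|\ub\|\le\Delta\Big\},\qquad 0\le\Delta\le\infty .
\]
To see why, suppose that $\gb$ grows like $\|\ub\|^q$. A spike in $\ub$ of height $\Delta$ and width $\Delta^{-q}$ shifts the integral in $\Rb$ by an amount of order one, while its squared $L^2$ norm is only $\Delta^{2-q}$. For $q>2$ the sieve can therefore supply an external force to the system almost free of charge.

Let $\epsilon_n$ bound the smoothing and approximation errors. For identifiable models with compact $\Theta\times\Xi$ and locally Lipschitz $\gb$, we prove consistency whenever $\Gamma(\Delta_n)\epsilon_n^2\to0$. We then show that this condition is exact for fine spline sieves in a class of systems of arbitrary dimension. These systems have one measured state and one scalar nonlinearity, which grows superquadratically with both signs. For a subclass that includes the FitzHugh--Nagumo system we also identify what the estimator does beyond the threshold. It becomes a weighted $L^1$ gradient matching estimator, and so depends on derivatives of the pilot after all.

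The closest earlier result is that of \cite{VD}. Other methods for partially observed systems include generalized profiling \cite{RHCC,QZ} and, for linear systems, the optimal control estimator of \cite{CB}. For gradient matching see \cite{B,GK}. That a sieve should not grow too fast is a classical theme \cite{GH}, and sieve estimation of conditional moment models over noncompact spaces is treated in \cite{CP}. The spikes above are concentrations in the sense of \cite{DM}; their effect on controlled ODEs is studied, for example, in \cite{HKW}. We are not aware of an earlier growth threshold or inconsistency theorem for \eqref{eq:est}.

Throughout, $\|\cdot\|$ is the Euclidean or Frobenius norm, and $\|\cdot\|_1$, $\|\cdot\|_2$, $\|\cdot\|_\infty$ are the usual norms of functions on $[0,T]$. We write $W^{j,1}$ for the Sobolev spaces on $[0,T]$ and $\eb_1$ for the first unit vector. Convergence in probability is meant in the outer sense where necessary. Section~\ref{sec:results} states the results and Section~\ref{sec:proofs} proves them. The Appendix collects the facts we need about local polynomials.

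\section{Results}\label{sec:results}

All results use the following conditions.

\begin{assumption}\label{as:general}\leavevmode
\begin{itemize}
\item[a)] (Existence and uniqueness) The map $\gb$ is continuous, and $\Theta\times\Xi$ is compact and contains $(\tb^*,\xib^*)$. For each $(\tb,\xib)\in\Theta\times\Xi$, problem \eqref{eq:ode} has a solution $\xb(\cdot;\tb,\xib)$ on $[0,T]$, and any solution on a subinterval $[0,\tau]$ is its restriction.
\item[b)] (Identifiability) If $(\tb,\xib)\in\Theta\times\Xi$ and $\mb(\cdot;\tb,\xib)=\mb^*$, then $(\tb,\xib)=(\tb^*,\xib^*)$.
\item[c)] (Approximation) The elements of $\Ucal_n$ are bounded measurable functions, and there are $\ub_n^*\in\Ucal_n$ with $\|\ub_n^*-\ub^*\|_\infty\to0$.
\end{itemize}
\end{assumption}

The sieves need not be compact, nested or finite-dimensional, and $\Delta_n=\infty$ is allowed.

\begin{theorem}\label{th:cons}
Let Assumption~\ref{as:general} hold, let $\|\hat\mb_n-\mb^*\|_\infty\toP0$, and let $\epsilon_n\to0$ satisfy
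\[
\|\hat\mb_n-\mb^*\|_2+\|\ub_n^*-\ub^*\|_2=O_P(\epsilon_n).
\]
Suppose that one of the following holds.
\begin{itemize}
\item[(i)] $\Gamma(\Delta_n)$ is bounded.
\item[(ii)] $\gb$ is locally Lipschitz and $\Gamma(\Delta_n)\epsilon_n^2\to0$.
\item[(iii)] $\gb$ is a polynomial of degree $q\ge3$ in $\ub$, with coefficients polynomial in $\mb$. The pilot and the elements of $\Ucal_n$ are polynomials of bounded degree on each of $K_n$ equal subintervals of $[0,T]$, and $K_n^{1-2/q}\epsilon_n^2\to0$.
\end{itemize}
Then $(\hat\tb_n,\hat\xib_n)\toP(\tb^*,\xib^*)$ and $\|\hat\ub_n-\ub^*\|_2\toP0$. The same holds for any estimator that attains the infimum in \eqref{eq:est} up to $O_P(\epsilon_n^2)$.
\end{theorem}

Case (i) covers sieves of bounded radius. It also covers arbitrary sieves when $\gb$ grows at most quadratically in $\ub$, as in Lotka--Volterra, SIR and bimolecular mass action models. Case (iii) covers splines with unconstrained coefficients. For a cubic system, $K_n\le n$ and $\epsilon_n=o(n^{-1/6})$ are then enough.

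We prove the converse of (ii) in the following setting. Since one state is measured, we write $m$ for $\mb$.

\begin{assumption}\label{as:lure}\leavevmode
\begin{itemize}
\item[a)] (One nonlinearity) We have $r=1$ and
\[
\Fb(\xb;\tb)=\Ab_\tb\xb+\ab_\tb+f_\tb(\xb)\bb,\qquad f_\tb=\sum_{j=1}^p\theta_jf_j .
\]
Here $\bb\in\R^d$ is fixed, $f_j\in C^\infty(\R^d)$, and $\Ab_\tb$, $\ab_\tb$ are linear functions of $(\theta_2,\dots,\theta_p)$. Moreover $\theta_1\ne0$ on $\Theta$.
\item[b)] (Superquadratic growth) There are unit vectors $\vb_+,\vb_-\in\R^{d-1}$ and a positive function $\psi$ on $[1,\infty)$, with $\psi(s)/s^2$ increasing to infinity, such that
\[
\limsup_{\|\ub\|\to\infty}\frac{|f_1(m,\ub)|}{\psi(\|\ub\|)}\le1,\qquad
\lim_{s\to\infty}\frac{f_1(m,s\vb_\pm)}{\psi(s)}=\pm1,
\]
and $f_j(m,\ub)=o(\psi(\|\ub\|))$ for $j\ge2$, all locally uniformly in $m$.
\item[c)] (Relative degree) There is $k\ge1$ such that, for all $\tb\in\Theta$, $\eb_1^\top\Ab_\tb^j\bb=0$ for $0\le j\le k-2$ and $c_\tb:=\eb_1^\top\Ab_\tb^{k-1}\bb\neq0$.
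\item[d)] (Interior point) $\xib^*$ is interior to $\Xi$, and $\tb^\delta:=((1+\delta)\theta_1^*,\theta_2^*,\dots,\theta_p^*)$ belongs to $\Theta$ for all small $\delta>0$.
\item[e)] (Fine spline sieves) $\Ucal_n$ consists of all cubic splines with $K_n$ equal knot intervals and $\|\ub\|_\infty\le\Delta_n$, where $1\le\Delta_n<\infty$ and $\Delta_n\to\infty$. With $\gamma_n=\psi(\Delta_n)/\Delta_n^2$, we have $K_n/(\gamma_n\psi(\Delta_n))\to\infty$.
\end{itemize}
\end{assumption}

Under these conditions $\gamma_n$ and $\Gamma(\Delta_n)$ are of the same order. Condition b) holds for polynomials if $f_1$ has odd degree $q\ge3$ in $\ub$, its terms of that degree do not involve $m$, and the other $f_j$ have lower degree in $\ub$. Then $\gamma_n$ is a multiple of $\Delta_n^{q-2}$. The number $k$ counts the integrations between the nonlinearity and the measurement. Known coefficients can be included by fixing coordinates of $\Theta$. Each sieve in e) is compact, so minimizers exist, and the results below hold for every choice of them. Assumption~\ref{as:general}~c) holds with $\|\ub_n^*-\ub^*\|_\infty=O(1/K_n)$.

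\begin{theorem}\label{th:iff}
Let Assumptions~\ref{as:general} and \ref{as:lure} hold, and let $0<\epsilon_n\to0$. Then $\hat\tb_n\toP\tb^*$ for every pilot with $\|\hat m_n-m^*\|_\infty=O_P(\epsilon_n)$ if and only if
\[
\gamma_n\epsilon_n^2\to0 .
\]
\end{theorem}

In particular, for these systems and sieves uniform consistency of the pilot is not sufficient, however slowly $\Delta_n$ tends to infinity. The proof constructs a pilot for the purpose, but a standard smoother shows the same threshold.

\begin{theorem}\label{th:lp}
Let Assumptions~\ref{as:general} and \ref{as:lure} hold. Let $t_i=iT/n$, and let the errors be i.i.d.\ with mean zero and variance $\sigma^2\in(0,\infty)$. Let $\hat m_n$ be the local polynomial estimator of degree $k-1$ with bandwidth $h_n=\beta n^{-1/(2k+1)}$, $\beta>0$. Assume that its kernel $\Kcal$ is a $C^\infty$ density supported in $[-1,1]$ with $\Kcal(0)>0$.
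\begin{itemize}
\item[(i)] If $\gamma_n=o(n^{2k/(2k+1)})$, then $(\hat\tb_n,\hat\xib_n)\toP(\tb^*,\xib^*)$.
\item[(ii)] There is a constant $M$ such that, if $\gamma_n\ge Mn^{2k/(2k+1)}$ for all large $n$, then $P(\|\hat\tb_n-\tb^*\|\le\zeta)\to0$ for some $\zeta>0$.
\end{itemize}
\end{theorem}

To describe the estimator beyond the threshold we use the standard notion of an input--output equation; see \cite{I}. For a scalar function $y$ put $[y]=(y,y',\dots,y^{(k-1)})$. Define
\begin{align*}
J_\tb(\zb)&=\big(z_1,\ \eb_1^\top(\Ab_\tb\zb+\ab_\tb),\dots,\eb_1^\top\Ab_\tb^{k-2}(\Ab_\tb\zb+\ab_\tb)\big)\in\R^k,\\
\ell_\tb(\zb)&=\eb_1^\top\Ab_\tb^{k-1}(\Ab_\tb\zb+\ab_\tb),\qquad \Psi_\tb=\ell_\tb+c_\tb f_\tb .
\end{align*}
If $\zb'=\Fb(\zb;\tb)+\kappa\bb$ with a scalar force $\kappa\in L^1$, then by Assumption~\ref{as:lure}~c) the first coordinate $y=z_1$ satisfies
\begin{equation}\label{eq:io}
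[y]=J_\tb(\zb),\qquad y^{(k)}=\Psi_\tb(\zb)+c_\tb\kappa .
\end{equation}
The matrix $(\eb_1^\top\Ab_\tb^{i+j}\bb)_{0\le i,j<k}$ vanishes above its antidiagonal and equals $c_\tb$ on it, so the affine map $J_\tb$ is onto. If $k=d$, it is a bijection. The system is then equivalent to the scalar equation $m^{(d)}=\Phi_\tb([m])$, where $\Phi_\tb=\Psi_\tb\circ J_\tb^{-1}$.

\begin{theorem}\label{th:limit}
Let Assumptions~\ref{as:general} and \ref{as:lure} hold with $k=d$, and let $J_\tb^{-1}([m^*](0))$ be interior to $\Xi$ for all $\tb\in\Theta$.
\begin{itemize}
\item[(i)] Suppose that $\hat m_n\in C^{d+1}$, $\|[\hat m_n]-[m^*]\|_\infty\toP0$, $\|\hat m_n^{(d)}\|_1=O_P(1)$ and $\|\hat m_n^{(d+1)}\|_1=o_P(\gamma_n^{1/(2d)})$. Then, uniformly in $\tb\in\Theta$,
\[
\gamma_n\min_{\Xi\times\Ucal_n}Q\big(\tb,\xib,(\hat m_n,\ub)\big)=\frac{\big\|\hat m_n^{(d)}-\Phi_\tb([\hat m_n])\big\|_1}{|\theta_1c_\tb|}+o_P(1).
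\]
\item[(ii)] Take the data and pilot of Theorem~\ref{th:lp}, and let $\gamma_nn^{-2d/(2d+1)}\to\infty$. Let $Z$ be the centred normal variable of Lemma~\ref{lem:lp}, and put
\[
\Lambda(\tb)=\frac1{|\theta_1c_\tb|}\int_0^TE\big|m^{*(d)}(t)-\Phi_\tb([m^*](t))+Z\big|\,dt .
\]
Then $\operatorname{dist}(\hat\tb_n,\operatorname{argmin}_\Theta\Lambda)\toP0$, and $\tb^*$ is not a local minimizer of $\Lambda$.
\end{itemize}
\end{theorem}

The factor $1/|\theta_1|$ explains the bias. A stronger nonlinearity makes spikes cheaper, and so lowers the cost of fitting the noise.

\begin{example}
Consider the FitzHugh--Nagumo system with measured recovery variable $m$ and unmeasured voltage $u$,
\[
m'=\theta_2u+\theta_3m+\theta_4,\qquad u'=\theta_1(u-u^3/3+m).
\]
Let $\Theta\subset\{\theta_1>0,\ \theta_2\neq0\}$ and $\Xi$ be compact neighbourhoods of the true values. Solutions exist on $[0,T]$ because $(\|\xb\|^2)'\le C(1+\|\xb\|^2)$. Assume that the true trajectory lies on no algebraic curve of degree at most three. By analyticity this holds, for instance, if its orbit spirals towards a focus or a limit cycle.

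To check identifiability, let $(\tb,\xib)$ reproduce $m^*$. The first equation gives $u=\lambda_1u^*+\lambda_2m^*+\lambda_3$, where
\[
(\lambda_1,\lambda_2,\lambda_3)=(\theta_2^*,\ \theta_3^*-\theta_3,\ \theta_4^*-\theta_4)/\theta_2 .
\]
The second equation becomes a cubic relation between $m^*$ and $u^*$, whose coefficients must all vanish. Those of $m^{*3}$, $u^{*2}$, $u^*$ and $m^*$ give in turn $\lambda_2=0$, $\lambda_3=0$, $\theta_1=\theta_1^*$ and $\lambda_1=1$.

Here $k=d=2$ and $\gamma_n=\Delta_n/3$. Take local linear smoothing with bandwidth $\beta n^{-1/5}$ and $K_n/\Delta_n^4\to\infty$. The estimator is then consistent if $\Delta_n=o(n^{4/5})$ and inconsistent if $\Delta_n\ge Mn^{4/5}$.
\end{example}

\begin{remark}
In \cite{VD} the minimum over $(\tb,\xib)$ is unrestricted. If the true value is interior to $\Theta\times\Xi$, an unrestricted minimizer close to it also solves \eqref{eq:est}. Hence the unrestricted pair is also inconsistent in the cases found above. For the positive results, a bound on $\tb$ prevents a different degeneracy. For $m'=\theta_1u$, $u'=\theta_2(1-u)$ and any $C^1$ pilot, the choice $u=\hat m_n'/\theta_1$, $\theta_2=0$, $\xib=(\hat m_n(0),0)$ sends $Q$ to zero as $\theta_1\to\infty$.
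\end{remark}

\begin{remark}
The negative results use many knots, and Theorem~\ref{th:cons}~(iii) shows that a large radius alone does no harm. They do not cover nonlinearities of one sign, such as $u^4$. Theorem~\ref{th:lp} leaves open the case where $\gamma_n$ is a small multiple of $n^{2k/(2k+1)}$.
\end{remark}

\section{Proofs}\label{sec:proofs}

The hypotheses on the pilot provide events $\Omega_n$, of probability arbitrarily close to one for large $n$, on which the $O_P$ and $o_P$ bounds are deterministic. A convergence that holds along every sequence of outcomes $\omega_n\in\Omega_n$ is uniform on $\Omega_n$. We may therefore work with deterministic pilots, denoted by $\mb_n$ or $m_n$.

We begin with a stability lemma. Its proof adapts the classical compactness argument for continuous dependence of solutions.

\begin{lemma}\label{lem:stab}
Let Assumption~\ref{as:general} a), b) hold. Let $(\tb_n,\xib_n)\in\Theta\times\Xi$, let $\xb_n=(\mb_n,\ub_n)$ be bounded measurable curves with residuals $\Rb_n$, and put $\zb_n=\xb_n-\Rb_n$. Suppose that $\|\mb_n-\mb^*\|_\infty\to0$, $\|\Rb_n\|_2\to0$, and for every $B$,
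\begin{equation}\label{eq:noconc}
\int_{\{\|\zb_n\|\le B,\ \|\Rb_n\|>1\}}\|\gb(\xb_n(t))\|\,dt\to0 .
\end{equation}
Then $(\tb_n,\xib_n)\to(\tb^*,\xib^*)$ and $\|\zb_n-\xb^*\|_\infty\to0$.
\end{lemma}

\begin{proof}
It suffices to prove the claim along a further subsequence of any subsequence. So assume $(\tb_n,\xib_n)\to(\tb,\xib)$, and put $B=\|\xb(\cdot;\tb,\xib)\|_\infty+1$. The function $\zb_n(t)=\xib_n+\int_0^t\gb(\xb_n)\tb_n\,ds$ is continuous, and $\|\zb_n(0)\|<B$ for large $n$. Let $\tau_n$ be the first time at which $\|\zb_n\|=B$, with $\tau_n=T$ if there is none. Then
\[
\int_0^{\tau_n}\|\gb(\xb_n)-\gb(\zb_n)\|\,dt\to0 .
\]
On $\{\|\Rb_n\|>1\}$, whose measure tends to zero, this follows from \eqref{eq:noconc}. On the complement it follows from uniform continuity of $\gb$ on the ball of radius $B+1$, since $\Rb_n\to0$ in measure. Thus, uniformly in $t$,
\[
\zb_n(t\wedge\tau_n)=\xib_n+\int_0^{t\wedge\tau_n}\Fb(\zb_n;\tb_n)\,ds+o(1).
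\]
The integrals are uniformly Lipschitz in $t$. By the Arzel\`a--Ascoli theorem, along a subsequence $\tau_n\to\tau$ and $\zb_n(\cdot\wedge\tau_n)$ converges uniformly. The limit solves \eqref{eq:ode} on $[0,\tau]$, and so equals $\xb(\cdot;\tb,\xib)$ there. Hence $\lim\|\zb_n(\tau_n)\|\le B-1$, which forces $\tau_n=T$ for large $n$. It follows that $\xb_n=\zb_n+\Rb_n\to\xb(\cdot;\tb,\xib)$ in $L^2$. In particular $\mb(\cdot;\tb,\xib)=\mb^*$, and identifiability completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:cons}]
Let $\xb_n$, $\Rb_n$, $\zb_n$ correspond to the estimator. The value $Q(\tb^*,\xib^*,(\mb_n,\ub_n^*))$ tends to zero by continuity of $\gb$, and it is $O(\epsilon_n^2)$ if $\gb$ is locally Lipschitz. The same is therefore true of $\|\Rb_n\|_2^2$. By Lemma~\ref{lem:stab}, only \eqref{eq:noconc} remains to be checked.

On the set in \eqref{eq:noconc} we have $\|\xb_n\|\le(B+1)\|\Rb_n\|$. For large $n$ the integral is thus at most $C_B\Gamma(\Delta_n)\|\Rb_n\|_2^2$, which settles (i) and (ii).

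In case (iii), $\Rb_n$ is a polynomial of bounded degree on each subinterval. Equivalence of norms on such polynomials gives $\|\Rb_n(t)\|\le CK_n^{1/2}\|\Rb_n\|_2$ for almost all $t$. The integral in \eqref{eq:noconc} is then at most
\[
C_B\int_0^T\|\Rb_n\|^qdt\le C_B'\big(K_n^{1-2/q}\|\Rb_n\|_2^2\big)^{q/2}\to0 .\qedhere
\]
\end{proof}

From now on Assumptions~\ref{as:general} and \ref{as:lure} are in force. For $0<\rho\le1$, call a sequence $m_n\in C^{k+1}$ \emph{$\rho$-regular} if
\[
\|[m_n]-[m^*]\|_\infty\to0,\qquad \|m_n^{(k)}\|_1=O(1),\qquad \limsup_n\gamma_n^{-1/(2k)}\|m_n^{(k+1)}\|_1\le\rho .
\]
Since $\|y\|_\infty\le\|y\|_1/T+\|y'\|_1$, such a sequence has $\|m_n^{(k)}\|_\infty=O(\gamma_n^{1/2})$. Say that it has \emph{oscillation law $Z$} if
\begin{equation}\label{eq:osc}
\|D+m_n^{(k)}-m^{*(k)}\|_1\to\int_0^TE|D(t)+Z|\,dt\qquad\text{for all }D\in L^1 .
\end{equation}
Both sides are $1$-Lipschitz in $D$. Hence it is enough to check \eqref{eq:osc} on a dense set, and the convergence is uniform on compact subsets of $L^1$.

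We also need to recover the state from its first coordinate. Eliminating $\kappa$ by means of \eqref{eq:io} gives the linear equation
\begin{equation}\label{eq:inv}
\zb(t)=\zb(0)+\frac{y^{(k-1)}(t)-y^{(k-1)}(0)}{c_\tb}\,\bb+\int_0^t\Big\{\Ab_\tb\zb+\ab_\tb-\frac{\ell_\tb(\zb)}{c_\tb}\,\bb\Big\}ds .
\end{equation}
Conversely, let $y\in C^k$ and $J_\tb(\zb(0))=[y](0)$. The solution of \eqref{eq:inv} then satisfies
\begin{equation}\label{eq:force}
\zb'=\Fb(\zb;\tb)+\kappa\bb,\qquad \kappa=\{y^{(k)}-\Psi_\tb(\zb)\}/c_\tb .
\end{equation}
By \eqref{eq:io} we have $z_1^{(k)}=y^{(k)}$ and $[z_1](0)=[y](0)$, so $z_1=y$.

The remaining theorems rest on three lemmas. Lemma~\ref{lem:upper} shows that spikes can imitate a force $\kappa$ at cost $\|\kappa\|_1/(|\theta_1|\gamma_n)$. Lemma~\ref{lem:lower} gives the matching lower bound, and Lemma~\ref{lem:incons} deduces inconsistency from the two. We prove the theorems first and the lemmas afterwards.

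\begin{proof}[Proof of Theorem~\ref{th:iff}]
Sufficiency is Theorem~\ref{th:cons}~(ii) with $\epsilon_n+1/K_n$ in place of $\epsilon_n$, because $\gamma_n/K_n^2\to0$.

For necessity, pass to a subsequence on which $\gamma_n\epsilon_n^2$ is bounded away from zero, and take the pilot $m^*$ for all other $n$. Let $Z=\sin V$ with $V$ uniform on $[0,2\pi]$, and let $\rho$ be given by Lemma~\ref{lem:incons}. Put
\[
m_n(t)=m^*(t)+\nu_n^{-k}\sin(\nu_nt),\qquad \nu_n=\rho\gamma_n^{1/(2k)}/T .
\]
This sequence is $\rho$-regular, and $\|m_n-m^*\|_\infty=O(\gamma_n^{-1/2})=O(\epsilon_n)$. By periodicity \eqref{eq:osc} holds for step functions $D$, and hence for all $D$. Lemma~\ref{lem:incons} shows that $\hat\tb_n$ stays away from $\tb^*$ along the subsequence.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lp}]
Part (i) follows from Lemma~\ref{lem:lp} and Theorem~\ref{th:cons}~(ii) with $\epsilon_n=h_n^k+1/K_n$.

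For (ii), take $Z$, $C_0$ and $\Omega_n$ from Lemma~\ref{lem:lp}, and $\rho$ from Lemma~\ref{lem:incons}. Put $M=(C_0/(\beta\rho))^{2k}$. Along any sequence of outcomes in $\Omega_n$, the pilot is $\rho$-regular with oscillation law $Z$. Lemma~\ref{lem:incons} therefore gives $\liminf_n\inf_{\Omega_n}\|\hat\tb_n-\tb^*\|>0$, while $P(\Omega_n)\to1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:limit}]
(i) We may assume that $m_n$ is $\rho$-regular for every $\rho$. It is enough to prove the expansion along an arbitrary sequence $\tb_n\in\Theta$. Put $\wb_n=J_{\tb_n}^{-1}([m_n])$. By compactness of $\Theta$, these functions are uniformly bounded and $\wb_n(0)\in\Xi$ for large $n$. By \eqref{eq:io}, $\wb_n$ is the solution of \eqref{eq:inv} for $y=m_n$, so it satisfies \eqref{eq:force} with
\[
\kappa_n=\{m_n^{(d)}-\Phi_{\tb_n}([m_n])\}/c_{\tb_n}.
\]
Lemma~\ref{lem:upper} gives the upper bound. In particular, the left-hand side of the expansion is bounded by some $L$.

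Now apply Lemma~\ref{lem:lower} to the minimizers over $\Xi\times\Ucal_n$. The resulting $\zb_n$ are uniformly bounded, and $\|\zb_n-\wb_n\|_1\to0$ because the maps $J_\tb^{-1}$ are uniformly Lipschitz. Thus $\|\Psi_{\tb_n}(\zb_n)-\Phi_{\tb_n}([m_n])\|_1\to0$. The lower bound follows since $\rho$ is arbitrary.

(ii) By Lemma~\ref{lem:lp}, the hypotheses of (i) and \eqref{eq:osc} hold. The functions $m^{*(d)}-\Phi_\tb([m^*])$, $\tb\in\Theta$, form a compact subset of $L^1$. Hence the rescaled criterion converges to the continuous function $\Lambda$, uniformly in probability, and the first claim follows. For the second, $\Lambda(\tb^\delta)$ is the function $S(\delta)$ of \eqref{eq:S} below, and $S'(0)<0$.
\end{proof}

\begin{lemma}\label{lem:upper}
Let $\tb_n\in\Theta$, and let $\wb_n\in C^1$ have first coordinate $m_n$. Suppose that $\wb_n(0)\in\Xi$ and $\wb_n'=\Fb(\wb_n;\tb_n)+\kappa_n\bb$, where $\|\wb_n\|_\infty+\|\kappa_n\|_1=O(1)$ and $\|\kappa_n\|_\infty=O(\gamma_n^{1/2})$. Then there are $\ub_n\in\Ucal_n$ with
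\[
\gamma_nQ\big(\tb_n,\wb_n(0),(m_n,\ub_n)\big)\le\|\kappa_n\|_1/|\theta_{n,1}|+o(1).
\]
\end{lemma}

\begin{proof}
We drop the index $n$ and write $\psi$ for $\psi(\Delta)=\gamma\Delta^2$. By Assumption~\ref{as:lure}~e) there are integers $N$ with
\begin{equation}\label{eq:N}
N/\gamma^{1/2}\to\infty,\qquad \gamma^{1/2}\psi N/K\to0 .
\end{equation}
Divide $[0,T]$ into intervals $I_1,\dots,I_N$ with $\int_{I_j}|\kappa|=\|\kappa\|_1/N$. Choose signs $\varsigma_j$ such that $\varsigma_j\theta_1\int_{I_j}\kappa\ge0$. By Assumption~\ref{as:lure}~b), uniformly in $j$ and $t$,
\[
\chi_j(t):=f_\tb(m(t),\Delta\vb_{\varsigma_j})-f_\tb(\wb(t))=\varsigma_j\theta_1\psi\,(1+o(1)).
\]
As $\|\kappa\|_\infty=o(\psi)$, each $I_j$ has an initial segment $E_j$ with $\int_{E_j}\chi_j=\int_{I_j}\kappa$. The union $E$ of these segments has measure
\[
|E|\le(1+o(1))\|\kappa\|_1/(|\theta_1|\psi).
\]
Let $\tilde\xb=(m,\tilde\ub)$ equal $(m,\Delta\vb_{\varsigma_j})$ on $E_j$ and $\wb$ outside $E$. Its residual at $(\tb,\wb(0))$ is
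\[
\tilde\Rb(t)=(\tilde\xb-\wb)(t)-\int_0^t\Ab_\tb(\tilde\xb-\wb)\,ds+\bb\int_0^t\{\kappa-f_\tb(\tilde\xb)+f_\tb(\wb)\}\,ds .
\]
The first term has squared $L^2$ norm at most $(\Delta+\|\wb\|_\infty)^2|E|$. The second is uniformly $O(\Delta/\psi)=o(\gamma^{-1/2})$. The last integral vanishes at the endpoints of every $I_j$, so it is bounded by $2\|\kappa\|_1/N=o(\gamma^{-1/2})$. Consequently
\[
\gamma\|\tilde\Rb\|_2^2\le\|\kappa\|_1/|\theta_1|+o(1).
\]

It remains to replace $\tilde\ub$ by a spline. The cubic B-splines $\varphi_l$ are nonnegative, sum to one on $[0,T]$, and have supports of length at most $4T/K$. Pick $s_l\in[0,T]$ in the support of $\varphi_l$ and put $\ub=\sum_l\tilde\ub(s_l)\varphi_l$. By convexity, $\ub\in\Ucal_n$ for large $n$.

Consider a point farther than $4T/K$ from all endpoints of the $E_j$. If it lies in $E$, then $\ub=\tilde\ub$ there. Otherwise both values are bounded by $\|\wb\|_\infty$ and differ by at most $4T\|\wb'\|_\infty/K=O(\gamma^{1/2}/K)$. The remaining points have measure $O(N/K)$. At those points both curves are $O(\Delta)$, and $\Fb$ is $O(\psi)$ on them. So the replacement changes the residual in $L^2$ by
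\[
O\big(\gamma^{1/2}/K+\Delta(N/K)^{1/2}+\psi N/K\big),
\]
which is $o(\gamma^{-1/2})$ by \eqref{eq:N}.
\end{proof}

\begin{lemma}\label{lem:lower}
Let $m_n$ be $\rho$-regular, let $(\tb_n,\xib_n,\ub_n)\in\Theta\times\Xi\times\Ucal_n$, and suppose that $Q_n:=Q(\tb_n,\xib_n,(m_n,\ub_n))\le L/\gamma_n$. Then there is a sequence $\zb_n$, bounded in $W^{1,1}$, such that $\|J_{\tb_n}(\zb_n)-[m^*]\|_1\to0$ and
\[
\frac{\|m_n^{(k)}-\Psi_{\tb_n}(\zb_n)\|_1}{|\theta_{n,1}c_{\tb_n}|}\le\gamma_nQ_n+C_L\,\rho^{k/(k+1)}+o(1).
\]
The constant $C_L$ depends only on $L$ and the model.
\end{lemma}

\begin{proof}
We again drop $n$. Let $\xb=(m,\ub)$ have residual $\Rb$, and let $\zb$ solve the linear equation
\[
\zb'=\Ab_\tb\zb+\ab_\tb+f_\tb(\xb)\bb,\qquad \zb(0)=\xib .
\]
Then \eqref{eq:io} and \eqref{eq:inv} hold with $y=z_1$ and $\kappa=f_\tb(\xb)-f_\tb(\zb)$. Also $\xb-\zb=\Rb+\int_0^\cdot\Ab_\tb(\xb-\zb)\,ds$, so Gronwall's inequality gives
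\begin{equation}\label{eq:close}
\|\xb-\zb\|_1+\|\xb-\zb-\Rb\|_\infty\le C(L/\gamma)^{1/2}.
\end{equation}
In particular $\|y-m^*\|_1\to0$.

\emph{Step 1: the cost of the force.} We claim that for each fixed $B$,
\begin{equation}\label{eq:cost}
\int_{\{\|\zb\|\le B\}}|\kappa|\,dt\le|\theta_1|\gamma Q+o(1).
\end{equation}
Fix $\eta>0$, let $n$ be large, and consider a time at which $\|\zb\|\le B$. By \eqref{eq:close}, $\|\Rb\|\ge\|\ub\|-B-1$ at that time. Assumption~\ref{as:lure}~b) and the bound $\|\ub\|\le\Delta$ then provide $s_0=s_0(B,\eta)$ such that $\|\ub\|>s_0$ implies
\[
|\kappa|\le(1+\eta)|\theta_1|\psi(\|\ub\|)\le(1+\eta)|\theta_1|\gamma\|\ub\|^2\le(1+\eta)^2|\theta_1|\gamma\|\Rb\|^2 .
\]
If $\|\ub\|\le s_0$, then $|\kappa|\le C_{B,\eta}\|\xb-\zb\|$. We integrate, use \eqref{eq:close} and $\gamma Q\le L$, and let $\eta\downarrow0$ to obtain \eqref{eq:cost}.

\emph{Step 2: $\zb$ is bounded.} By \eqref{eq:inv} and Gronwall's inequality, there is $C_1$, depending only on the model, such that
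\begin{equation}\label{eq:zy}
\sup_{[0,t]}\|\zb\|\le C_1\Big(1+\sup_{[0,t]}|y^{(k-1)}|\Big),\qquad 0\le t\le T .
\end{equation}
Choose $C_2\ge\|m^{*(k-1)}\|_\infty+1$ that also bounds $|y^{(k-1)}(0)|$ for all $(\tb,\xib)\in\Theta\times\Xi$. Put $C_3=L\max_\Theta|\theta_1c_\tb|$ and $B=C_1(C_2+C_3+4)$. Finally choose $s_1\in(0,T]$ such that $s_1|\Psi_\tb|\le1$ on the ball of radius $B$, for all $\tb\in\Theta$.

Integrate $(y-m^*)^{(k-1)}$ against a smooth probability density supported inside an interval of length $s_1$. Since $\|y-m^*\|_1\to0$, integration by parts shows that the result tends to zero, uniformly over translates within $[0,T]$. So for large $n$ every subinterval of length $s_1$ contains a point where $|y^{(k-1)}|\le C_2$.

We have $\|\zb(0)\|<B$. Suppose that $\|\zb\|$ first reaches $B$ at time $\tau$. For each $t\le\tau$ there is $t'\in[\max(0,t-s_1),t]$ with $|y^{(k-1)}(t')|\le C_2$. Integrating \eqref{eq:io} from $t'$ to $t$ and using \eqref{eq:cost}, we get
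\[
|y^{(k-1)}(t)|\le C_2+1+C_3+o(1).
\]
For large $n$, \eqref{eq:zy} now gives $\|\zb(\tau)\|<B$, a contradiction.

Thus $\|\zb\|_\infty\le B$, and \eqref{eq:cost} bounds $\|\kappa\|_1$. It follows that $\zb$ is bounded in $W^{1,1}$ and $y$ in $W^{k,1}$. The embedding of $W^{k,1}$ in $W^{k-1,1}$ is compact, so $J_\tb(\zb)=[y]\to[m^*]$ in $L^1$.

\emph{Step 3: the force needed to follow the pilot.} Put $D=m^{(k)}-\Psi_\tb(\zb)$. By \eqref{eq:io}, $D=c_\tb\kappa+(m-y)^{(k)}$. By Step 2 and $\rho$-regularity, both $\|D'\|_1$ and $\|D\|_\infty$ are at most $(\rho+o(1))\gamma^{1/(2k)}$. Let $\phi$ be a fixed smooth density supported in $[-1,1]$, and let $\phi_s=s^{-1}\phi(\cdot/s)$. For $s<T/2$,
\begin{align*}
\|D\|_1&\le2s\|D\|_\infty+s\|D'\|_1+\int_s^{T-s}|\phi_s*D|\,dt\\
&\le3s(\rho+o(1))\gamma^{1/(2k)}+|c_\tb|\,\|\kappa\|_1+Cs^{-k}\|m-y\|_1 .
\end{align*}
Take $s=\rho^{-1/(k+1)}\gamma^{-1/(2k)}$. By \eqref{eq:close}, the first and last terms together are at most $(3+C\sqrt L)\rho^{k/(k+1)}+o(1)$. By \eqref{eq:cost}, the middle term is at most $|\theta_1c_\tb|\gamma Q+o(1)$. Since $|\theta_1c_\tb|$ is bounded away from zero on $\Theta$, the lemma follows.
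\end{proof}

\begin{lemma}\label{lem:incons}
Let $Z$ be symmetric and integrable with $P(Z=0)=0$. There is $\rho\in(0,1]$, depending only on the law of $Z$ and the model, such that $\liminf_n\|\hat\tb_n-\tb^*\|>0$ for every $\rho$-regular sequence of pilots with oscillation law $Z$.
\end{lemma}

\begin{proof}
Write $c^*=c_{\tb^*}$ and
\begin{equation}\label{eq:S}
S(\delta)=\frac{1}{(1+\delta)|\theta_1^*c^*|}\int_0^TE\big|Z-\delta\theta_1^*c^*f_1(\xb^*(t))\big|\,dt .
\end{equation}
Since $P(Z=0)=0$ and $E\operatorname{sign}Z=0$, dominated convergence shows that the integral has derivative zero at $\delta=0$. Hence $S'(0)=-S(0)<0$. Fix $\delta>0$ with $\tb^\delta\in\Theta$ and $S(\delta)<S(0)$. Put $L=S(0)$, and choose $\rho$ so that
\begin{equation}\label{eq:gap}
C_L\,\rho^{k/(k+1)}<S(0)-S(\delta).
\end{equation}
Let $Q_n$ be the minimum value in \eqref{eq:est}.

We first bound $Q_n$ from above. Neither $J_\tb$ nor equation \eqref{eq:inv} involves $\theta_1$, so they are the same for $\tb^\delta$ and $\tb^*$. As $J_{\tb^*}$ is affine and onto, we can choose $\wb_n(0)\to\xib^*$ with $J_{\tb^*}(\wb_n(0))=[m_n](0)$. Then $\wb_n(0)\in\Xi$ for large $n$. Let $\wb_n$ solve \eqref{eq:inv} with $y=m_n$. Since $\xb^*$ solves it with $y=m^*$, Gronwall's inequality gives $\|\wb_n-\xb^*\|_\infty\to0$. By \eqref{eq:force}, $\wb_n'=\Fb(\wb_n;\tb^\delta)+\kappa_n\bb$, where uniformly in $t$,
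\[
c^*\kappa_n=m_n^{(k)}-m^{*(k)}-\delta\theta_1^*c^*f_1(\xb^*)+o(1).
\]
Lemma~\ref{lem:upper} and \eqref{eq:osc} yield $\limsup_n\gamma_nQ_n\le S(\delta)<L$.

Now suppose that $\hat\tb_n\to\tb^*$ along a subsequence, and apply Lemma~\ref{lem:lower} to the estimator. The functions $m^{*(k)}-\Psi_{\hat\tb_n}(\zb_n)$ are bounded in $W^{1,1}$. Along a further subsequence they converge in $L^1$ to some $D$. By symmetry, $E|a+Z|\ge E|Z|$ for every real $a$. Along this subsequence, \eqref{eq:osc} therefore gives
\begin{align*}
\liminf_n\gamma_nQ_n&\ge\frac1{|\theta_1^*c^*|}\int_0^TE|D(t)+Z|\,dt-C_L\,\rho^{k/(k+1)}\\
&\ge S(0)-C_L\,\rho^{k/(k+1)} .
\end{align*}
By \eqref{eq:gap} this exceeds $S(\delta)$, a contradiction.
\end{proof}

\section{Appendix A}

The following lemma is a routine calculation with local polynomial weights; see \cite[Section 1.6]{T} for the notation. Let
\[
\Ub(v)=(1,v,\dots,v^{k-1})^\top,\qquad \Gb=\int\Ub\Ub^\top\Kcal\,dv,\qquad \Kcal_*=\eb_1^\top\Gb^{-1}\Ub\Kcal .
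\]
The function $\Kcal_*$ is smooth, compactly supported and has integral one. In particular, $\Kcal_*^{(k)}$ does not vanish identically.

\begin{lemma}\label{lem:lp}
In the setting of Theorem~\ref{th:lp}, $\|\hat m_n-m^*\|_2=O_P(h_n^k)$. Moreover, there are a constant $C_0$ and events $\Omega_n$ with $P(\Omega_n)\to1$ such that, along every sequence of outcomes in $\Omega_n$,
\[
\|[\hat m_n]-[m^*]\|_\infty\to0,\qquad \|\hat m_n^{(k)}\|_1+h_n\|\hat m_n^{(k+1)}\|_1\le C_0,
\]
and \eqref{eq:osc} holds with
\[
Z\sim N\Big(0,\ \sigma^2T\beta^{-(2k+1)}\int(\Kcal_*^{(k)})^2dv\Big).
\]
\end{lemma}

\begin{proof}
Write $h=h_n$ and $v_i=(t_i-t)/h$. Then $\hat m_n(t)=\sum_iW_i(t)Y_i$, where
\[
W_i(t)=\frac T{nh}\eb_1^\top\Gb_n(t)^{-1}\Ub(v_i)\Kcal(v_i),\qquad \Gb_n(t)=\frac T{nh}\sum_i\Ub(v_i)\Ub(v_i)^\top\Kcal(v_i).
\]
Up to $O(1/(nh))$, the matrix $\Gb_n(t)$ is the integral of $\Ub\Ub^\top\Kcal$ over an interval containing $[0,1]$ or $[-1,0]$. So its inverse is uniformly bounded for large $n$. Also $\Gb_n^{(j)}=O(h^{-j})$. Hence $|W_i^{(j)}(t)|\le C/(nh^{j+1})$ for $j\le k+1$, and these derivatives vanish when $|t_i-t|>h$.

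Let $p_t$ be the Taylor polynomial of $m^*$ at $t$ of degree $k-1$. The weights reproduce polynomials of this degree, so
\begin{equation}\label{eq:bias}
E\hat m_n^{(j)}(t)=p_t^{(j)}(t)+\sum_iW_i^{(j)}(t)\,(m^*-p_t)(t_i).
\end{equation}
The sum is $O(h^{k-j})$. The variance of $\hat m_n^{(j)}(t)$ is $O(1/(nh^{2j+1}))=O(h^{2k-2j})$. Therefore
\begin{equation}\label{eq:mse}
\sup_tE\big|\hat m_n^{(j)}(t)-m^{*(j)}(t)\big|^2\le Ch^{2k-2j},\qquad 0\le j\le k+1 .
\end{equation}
The case $j=0$ is the first claim. The inequality $\|y\|_\infty^2\le\|y\|_2^2/T+2\|y\|_2\|y'\|_2$ and \eqref{eq:mse} give $\|[\hat m_n]-[m^*]\|_\infty\toP0$.

Fix $t\in(0,T)$. Riemann summation gives $\Gb_n(t)\to\Gb$ and $h^j\Gb_n^{(j)}(t)\to0$ for $j\ge1$. Thus, uniformly in $i$,
\[
W_i^{(k)}(t)=\frac{T}{nh^{k+1}}\big\{(-1)^k\Kcal_*^{(k)}(v_i)+o(1)\big\}.
\]
Since $(-1)^k\int v^k\Kcal_*^{(k)}dv=k!$, formula \eqref{eq:bias} gives $E\hat m_n^{(k)}(t)\to m^{*(k)}(t)$. The variance converges to that of $Z$, and $\max_i|W_i^{(k)}(t)|\to0$. By Lindeberg's theorem, $\hat m_n^{(k)}(t)-m^{*(k)}(t)$ converges in law to $Z$.

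For continuous $D$, put $X_n(t)=|D(t)+\hat m_n^{(k)}(t)-m^{*(k)}(t)|$. By \eqref{eq:mse} these variables have uniformly bounded second moments, so
\[
E\int_0^TX_n\,dt\to\int_0^TE|D(t)+Z|\,dt .
\]
The values of $X_n$ at points more than $2h$ apart are independent, so $\int_0^TX_n\,dt$ has variance $O(h)$. This proves \eqref{eq:osc} in probability for each continuous $D$. The same moment and independence argument shows that $\|\hat m_n^{(k)}\|_1+h\|\hat m_n^{(k+1)}\|_1$ has bounded mean and variance $O(h)$. It is therefore at most some $C_0$ with probability tending to one. A diagonal argument over a countable set of continuous $D$, dense in $L^1$, produces the events $\Omega_n$.
\end{proof}

\end{document}
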